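\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[sort&compress,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The Price of Jacobian Alignment:\\ Sharp Size Thresholds for Finite Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GrokAlign account of grokking rests on a theorem stating that a deep network which minimises its loss under a Jacobian norm constraint has Jacobians aligned with the training data. Existing proofs optimise each training point separately, which a network of a given size need not be able to do. Here, we determine how large a ReLU network must be for the theorem to hold. Take $m$ points in dimension $d$, and fix the loss, the number of classes and the scale of the data. Then $O(d\min\{m,\log(1/\varepsilon)\})$ weights, together with a constant multiple of those needed to fit the labels, force every near-minimiser to be aligned to accuracy $\varepsilon$. On random data this order is necessary. At width $W$, the corresponding depth is of order $1+\min\{md/W^2,\log(1/\varepsilon)/\log(W/d)\}$, with a lower bound that loses at most a factor of $\sqrt{\log\log(1/\varepsilon)}$. Thus exact alignment costs as many weights as storing the inputs, whereas approximate alignment has a cost independent of the sample size. Consequently, alignment extends from the training set to unseen inputs.
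\end{abstract}

\section{Introduction}

Deep networks can begin to generalise, and to resist perturbations, long after they have fitted their training data. This is known as \emph{grokking} \citep{power,humayun}. Walker, Humayun, Balestriero and Baraniuk \citep{grokalign} proposed that the grokked state is one of \emph{Jacobian alignment}, in which each row of the Jacobian at a training point is a multiple of that point. Their main result \citep[Theorem 2]{grokalign} says that a continuous piecewise affine network is aligned if it minimises the cross-entropy or mean-squared error subject to bounded Jacobians and zero offsets at the data.

The proof treats the Jacobians at different points as free variables. A subsequent version \citep[Theorem 1]{sparse} allows convex losses and non-zero offsets, and makes this freedom a hypothesis: the model class must contain aligned classifiers whose losses at the training points can be varied independently. That work also constructs an aligned network with one hidden layer, and observes that alignment increases with capacity. However, the hypothesis is demanding. We show below that on generic data it requires at least $m(d-1)$ parameters. To our knowledge, no alignment guarantee was known for smaller networks.

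Nor does the literature on memorisation provide one. Labels alone can be fitted by very small networks \citep{yun,vardi}, and the corresponding lower bounds concern function values \citep{bartlett,siegel}. Work on Sobolev training fits derivatives too, but uses sufficiently large networks \citep{czarnecki,cocola}.

{\em We prove the alignment theorem for networks of explicit finite size, with no independence hypothesis, and we show that the size we require is optimal up to a constant factor.}

Our contribution has three parts. First, we identify two mechanisms that force near-minimisers to align. A network may \emph{store} the training inputs, which takes $O(md)$ weights and gives exact alignment. Alternatively, it may \emph{compute} the direction of its input, since $\x/\Vert\x\Vert$ is the gradient of the Euclidean norm. This takes $O(d\log(1/\varepsilon))$ weights, however many points there are.

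Second, we prove that on random data no other mechanism saves more than a constant factor in the number of weights. The lower bound allows arbitrary real weights, biases, and a graph chosen after seeing the data. We also determine the trade-off between width and depth, up to a small factor in one regime.

Third, we show that the guarantee holds for Jacobian regularisation as well as for the constraint, and that it extends to test points. The latter uses the fact that our networks need not grow with the sample.

Section \ref{sec:upper} states the alignment theorem for finite networks. Section \ref{sec:lower} gives the lower bounds and the extension to unseen inputs. The proofs are in Appendices \ref{sec:proofs} and \ref{sec:supporting}.

\section{Jacobian Constraints Align Finite Networks}\label{sec:upper}

Let $d,C\geq2$. The data set $\{(\x_p,y_p)\}_{p=1}^m$ has labels $y_p\in\{1,\dots,C\}$ and non-zero inputs $\x_p\in\R^d$ with distinct directions $\hx_p=\x_p/\Vert\x_p\Vert$. The loss of $f:\R^d\to\R^C$ is $\Loss(f)=\frac1m\sum_p\ell(f(\x_p),y_p)$, and $J_\x(f)$ denotes its Jacobian. Unmarked norms are Euclidean, and $O(\cdot)$ hides absolute constants unless we say otherwise.

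We write $\mathcal N(W,L)$ for the fully connected ReLU networks with $L\geq1$ hidden layers of width $W$ and a linear output layer. This class contains all narrower and shallower ones. We write $\mathcal G(S)$ for the ReLU networks on arbitrary acyclic graphs with linear outputs and at most $S$ weights, counting biases. Our upper bounds hold both when biases are allowed throughout and when they are omitted throughout. Our lower bounds allow them.

\begin{definition}
A network $f$ is \textbf{$\varepsilon$-aligned} at $\x$ if it is affine near $\x$ and $J=J_\x(f)$ satisfies $J\neq0$ and $\Vert J-J\hx\hx^\top\Vert_F\leq\varepsilon\Vert J\Vert_F$.
\end{definition}

Taking $\varepsilon=0$ recovers the alignment of \citep{grokalign}, except that we exclude the zero Jacobian. Fix $\alpha>0$. We call $f$ \emph{feasible} if it satisfies the constraints of \citep{grokalign}. That is, near each $\x_p$ it is linear with zero offset, and $\Vert J_{\x_p}(f)\Vert_F^2\leq\alpha$. Its output at $\x_p$ then has norm at most $R_p=\sqrt\alpha\Vert\x_p\Vert$.

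We suppose that each $\ell(\cdot,y)$ is convex and differentiable, and that the constraint binds in the following sense. There are unit vectors $\bu_1,\dots,\bu_C$ and numbers $\gamma_p>0$ with
\begin{equation}\label{eq:binding}
R_p\nabla\ell(R_p\bu_{y_p},y_p)=-\gamma_p\bu_{y_p},\qquad p=1,\dots,m.
\end{equation}
Differentiating shows that the cross-entropy always satisfies \eqref{eq:binding}, with
$$\bu_y=\sqrt{\tfrac{C}{C-1}}\left(\mathbf e_y-\tfrac1C\mathbf 1\right),\qquad\gamma_p=\frac{(C-1)t_p}{e^{t_p}+C-1},\qquad t_p=R_p\sqrt{\tfrac C{C-1}}.$$
The mean-squared error satisfies it when every $R_p<1$, with $\bu_y=\mathbf e_y$ and $\gamma_p=2R_p(1-R_p)$.\footnote{Some such restriction is also needed in \citep[Theorem 2]{grokalign}. If $m=1$ and $R_1>1$, then $f(\x)=\mathbf e_{y_1}\langle\x_1/\Vert\x_1\Vert^2+\bv,\x\rangle$ is feasible, unaligned and of zero loss for every small non-zero $\bv\perp\x_1$.} On inputs of a common norm, \eqref{eq:binding} is the Karush-Kuhn-Tucker condition for minimising over a ball. It then holds for any convex differentiable loss with no unconstrained minimiser in that ball.

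Put $\Loss^*=\frac1m\sum_p\ell(R_p\bu_{y_p},y_p)$, $\gamma=\min_p\gamma_p$ and $\kappa=(\Loss(0)-\Loss^*)/\gamma$. For the two standard losses, $\kappa$ and $1/\gamma$ are bounded in terms of $C$ and the range of the $R_p$, independently of $m$ and $d$. We measure alignment by
$$\mathcal E(f)=\frac1{\alpha m}\sum_{p=1}^m\left\Vert J_{\x_p}(f)-J_p^*\right\Vert_F^2,\qquad J_p^*=\sqrt\alpha\,\bu_{y_p}\hx_p^\top.$$
For $0<t<1$, Lemma \ref{lem:stability} and Markov's inequality show that a feasible $f$ is $t$-aligned at all but a fraction $\mathcal E(f)/t^2$ of the data. Given a class $\mathcal F$, the \emph{optimisation error} of a feasible $f\in\mathcal F$ is
$$\tau(f)=\Loss(f)-\inf\{\Loss(f'):f'\in\mathcal F\text{ feasible}\}.$$
Note that $f$ competes only with the members of $\mathcal F$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $K$ such that the following hold for all $W\geq K(d+C)$ and $0<\varepsilon\leq\frac12$.
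\begin{enumerate}
\item[(a)] Suppose that $\mathcal F$ contains $\mathcal G(S)$ or $\mathcal N(W,L)$, where
$$S\geq K(md+C^2),\qquad L\geq2+2\left\lceil\frac{Kmd}{W^2}\right\rceil.$$
Then a minimiser exists, and every feasible $f\in\mathcal F$ has $\mathcal E(f)\leq2\tau(f)/\gamma$. In particular, every minimiser has $J_{\x_p}(f)=J_p^*$ for all $p$.
\item[(b)] Suppose that a network $F$ classifies the data, so that $y_p$ is the unique $\mathrm{argmax}$ of $F(\x_p)$ for all $p$. Suppose further that either
\begin{align*}
&F\in\mathcal G(S_0),&&\mathcal F\supseteq\mathcal G(S),&&S\geq K\left(S_0+C^2+d\log\frac\kappa\varepsilon\right),\quad\text{or}\\
&F\in\mathcal N(\lfloor W/2\rfloor,L_0),&&\mathcal F\supseteq\mathcal N(W,L),&&L\geq L_0+K\left(\log C+\frac{\log(\kappa/\varepsilon)}{\log(W/d)}\right).
\end{align*}
Then every feasible $f\in\mathcal F$ has $\mathcal E(f)\leq\varepsilon^2+2\tau(f)/\gamma$.
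\end{enumerate}
(Proof in Appendix \ref{sec:proofs}).
\end{theorem}

Part (a) is a stable form of the original theorem, with the independence of the Jacobians proved for an explicit architecture. For example, four hidden layers of width $O(d+C+\sqrt{md})$ suffice. Part (b) applies where that independence fails, as its size requirements involve $m$ only through the classifier $F$. Appending a constant coordinate to the inputs gives the same results for the joint constraint on Jacobians and offsets used in \citep{sparse}.

The proof compares $f$ with one explicit network of nearly optimal loss. For (a), this network shares neurons between groups of points, as is done for labels in \citep{yun}. For the size bound in (b), it uses the approximation of the second-order cone due to Ben-Tal and Nemirovski \citep{btn}. That construction has depth growing with $d$ and does not exploit extra width. For the depth bound we therefore combine Newton's iteration for the square root with repeated one-bit quantisation of a residual. The latter idea comes from vector quantisation and compressed sensing \citep{lv,bfnpw,ksw}.

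In practice the constraint is replaced by a penalty \citep{hoffman,grokalign,sparse}. We treat the squared Frobenius norm.

\begin{proposition}\label{prop:penalty}
Let the inputs have a common norm, let $\ell$ be the cross-entropy or mean-squared error, and let $\lambda>0$. There is an $\alpha$ for which \eqref{eq:binding} holds with every $\gamma_p=2\lambda\alpha$. With this $\alpha$, Theorem \ref{thm:upper} remains true when the norm constraint is dropped from feasibility and $\tau$ is measured by the objective $\Loss(f)+\frac\lambda m\sum_p\Vert J_{\x_p}(f)\Vert_F^2$. (Proof in Appendix \ref{sec:proofs}).
\end{proposition}

\section{The Capacity Perspective}\label{sec:lower}

\paragraph{Exact Alignment.} Call an architecture with parameters $\theta\in\R^P$ \emph{piecewise polynomial} if, wherever the network is locally affine, its Jacobian is given by one of a fixed finite list of polynomial maps of $\theta$. Fully connected, convolutional and residual ReLU architectures all have this property.

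\begin{proposition}\label{prop:exact}
For almost every $(\x_1,\dots,\x_m)$, no network in a given piecewise polynomial architecture with $P$ parameters is $0$-aligned at more than $P/(d-1)$ of the points. (Proof in Appendix \ref{sec:proofs}).
\end{proposition}

Hence the terms $md$ and $md/W^2$ in Theorem \ref{thm:upper}(a) are necessary. So is a width of $d$ when the inputs span $\R^d$, because the rows of every Jacobian lie in the row space of the first weight matrix.

\paragraph{Approximate Alignment.} A dimension count says nothing for $\varepsilon>0$, since a network can use its many linear regions to approximate many directions. The next theorem accounts for parameters and regions together. For $W\geq2d$, put
$$\Lambda=\min\left\{\frac{md}{W^2},\ \frac{\log(1/\varepsilon)}{\log(W/d)}\right\}.$$

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\hx_1,\dots,\hx_m$ be independent and uniform on the sphere, and let $0<\varepsilon\leq c_0$. Suppose that either
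\begin{enumerate}
\item[(a)] $\mathcal F=\mathcal G(S)$, where $m\geq\log d$ and $S\leq c_0\,d\min\{m,\log(1/\varepsilon)\}$; or
\item[(b)] $\mathcal F=\mathcal N(W,L)$, where $W\geq2d$, $L\leq c_0\Lambda$ and $W^2L^2\log L\leq c_0\,md\log(1/\varepsilon)$.
\end{enumerate}
Then, with probability at least $1-2e^{-md/2}$, no network in $\mathcal F$ is $\varepsilon$-aligned at $m/2$ or more of the points. On this event every feasible $f\in\mathcal F$ has $\mathcal E(f)>\varepsilon^2/2$, whatever the labels. (Proof in Appendix \ref{sec:proofs}).
\end{theorem}

The proof counts sign patterns layer by layer, following \citep{bartlett} and its adaptation to derivatives in \citep{yang}. We differ in treating the inputs as variables alongside the weights. This produces a short list of possible gradient directions that is fixed before the data are drawn.

\paragraph{The Thresholds.} To compare Theorems \ref{thm:upper} and \ref{thm:lower}, fix $C$ and a bound on $\kappa$. Take random inputs as above, with $m\geq\log d$ and labels that are cheap to fit, such as those of a linear classifier. The number of weights at which the alignment theorem becomes true to accuracy $\varepsilon$ is then
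$$\Theta\left(d\min\{m,\log(1/\varepsilon)\}\right).$$
At any width $W\geq K(d+C)$, depth $O(1+\Lambda)$ suffices. The last condition of Theorem \ref{thm:lower}(b) follows from $L\leq c_0\Lambda$ when $\Lambda\leq W/d$, so in that case the threshold depth is $\Theta(1+\Lambda)$. For all $W\geq2d$, both conditions follow from $L\leq c_0\Lambda/\sqrt{\log(3+\Lambda)}$. The bounds on the depth therefore never differ by more than $O(\sqrt{\log\log(1/\varepsilon)})$.

\paragraph{Unseen Inputs.} Networks that store their inputs are too large for uniform convergence based on parameter counts. Those of Theorem \ref{thm:upper}(b) are small enough.

\begin{corollary}\label{cor:test}
Let $\ell$ be the cross-entropy or mean-squared error. Let the data be drawn independently from a distribution $\mu$ whose input marginal has a density. Fix $0<t\leq\frac12$, $0<\eta<1$ and a bias-free class $\mathcal F=\mathcal N(W,L)$, and suppose that the hypotheses of Theorem \ref{thm:upper}(b) hold almost surely. With probability at least $1-\eta$, every feasible $f\in\mathcal F$ is both correct and $t$-aligned outside a set of $\mu$-measure
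$$\frac{\varepsilon^2+2\tau(f)/\gamma}{t^2}+O\left(\sqrt{\frac{W^2L^2\log(mWL)+\log(1/\eta)}m}\right).$$
(Proof in Appendix \ref{sec:proofs}).
\end{corollary}

For instance, suppose that the labels come from a fixed bias-free network, and that the $R_p$ lie in a fixed compact interval on which \eqref{eq:binding} holds. A fixed width and a depth of order $\log m$ then allow $\varepsilon=m^{-1/4}$. The test error and the probability of misalignment both tend to zero for any sequence of feasible networks whose optimisation errors do.

\section{Discussion}

\paragraph{Impacts.} We have replaced the independence assumption behind Jacobian alignment with a size condition of optimal order. The link between capacity and alignment observed in \citep{sparse} thereby receives a quantitative counterpart on random data. Each further bit of alignment costs order $d$ weights, until the network is large enough to store its inputs. In particular, optimal networks can be closely aligned without memorising the training set.

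\paragraph{Limitations.} As in \citep{grokalign}, the results concern the objective. We do not prove that gradient descent reaches a small optimisation error, and we report no experiments. Our comparison networks use large weights that depend on the data, so we claim no radius of robustness. The lower bounds concern generic or uniform inputs, and structured inputs can be cheaper. The constants are not optimised, and we do not know whether the last condition of Theorem \ref{thm:lower}(b) can be removed.

\appendix

\section{Proofs of Main Results}\label{sec:proofs}

The lemmas used here are proved in Appendix \ref{sec:supporting}, independently of this appendix. The \emph{gate} $\Gamma(z,v)$ of Lemma \ref{lem:gate} consists of two neurons and equals $\mathbf 1_{\{z(\x_p)>0\}}v$ near each $\x_p$.

\paragraph{Proof of Theorem \ref{thm:upper}.}

Averaging Lemma \ref{lem:stability} over $p$ shows that, for any feasible $f,f^\circ\in\mathcal F$,
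\begin{equation}\label{eq:comparison}
\frac\gamma2\mathcal E(f)\leq\Loss(f)-\Loss^*\leq\tau(f)+\Loss(f^\circ)-\Loss^*.
\end{equation}
It remains to construct $f^\circ$. In both parts we take $f^\circ=\sqrt\alpha\sum_{c=1}^C\bu_cH_c$, where $H_c$ equals $\mathbf 1_{\{c=y_p\}}h$ near $\x_p$ for a suitable scalar network $h$.

\begin{enumerate}
\item[(a)] Run two networks from Lemma \ref{lem:store} in parallel, to obtain $h$ and $q$ that equal $\langle\hx_p,\x\rangle$ and $y_p\langle\hx_p,\x\rangle$ near $\x_p$. Since $h(\x_p)>0$, we may take
$$H_c=\Gamma\left(q-(c-\tfrac12)h,\,h\right)-\Gamma\left(q-(c+\tfrac12)h,\,h\right).$$
Then $f^\circ$ equals $J_p^*\x$ near $\x_p$. It is feasible and has loss $\Loss^*$, so it is a minimiser and \eqref{eq:comparison} gives the claim.

For the layered version, choose $G=\lfloor W/(16(d+1))\rfloor$ and $k=\lfloor W/16\rfloor$ in Lemma \ref{lem:store}. For large $K$, the two networks have total width at most $4d+4+W/2\leq W$, and $Gk\geq W^2/(Kd)$. The $H_c$ take one further layer of $4C$ neurons. For the graph version, first store $h$, $q$ and $\Vert\x\Vert_1$ in neurons of their own. This uses $O(md)$ weights in all, and the gates and outputs use another $O(C^2)$.

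\item[(b)] Put $\delta=\varepsilon^2/(2\kappa)$. Since $\kappa\geq1$ by Lemma \ref{lem:stability}, we have $\delta\leq\frac18$ and $\log(1/\delta)\leq3\log(\kappa/\varepsilon)$. Run $F$ in parallel with the network $h$ of Lemma \ref{lem:fold} in the graph case, or of Lemma \ref{lem:quantise} at width $\lfloor W/2\rfloor$ in the layered case. The identity $\max\{a,b\}=\sigma(a-b)+\sigma(b)-\sigma(-b)$, where $\sigma$ is the ReLU, computes $\max_{c'}F_{c'}$ in $\lceil\log_2C\rceil$ further layers of width $O(C)$, while carrying $F$. One more layer gives
$$H_c=h-\Gamma\left(\max_{c'}F_{c'}-F_c,\,h\right).$$
The depth is as claimed. In the graph case, storing $h$, $\Vert\x\Vert_1$ and the $F_c$ in neurons of their own gives $O(S_0+d\log(1/\delta)+C^2)$ weights.

Near $\x_p$ we have $f^\circ(\x)=\sqrt\alpha\,\bu_{y_p}\langle\g_p,\x\rangle$, where $\Vert\g_p\Vert\leq1$ and $s_p:=\langle\g_p,\hx_p\rangle\in[1-\delta,1]$. Thus $f^\circ$ is feasible and $f^\circ(\x_p)=s_pR_p\bu_{y_p}$. By convexity,
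$$\ell(f^\circ(\x_p),y_p)-\ell(R_p\bu_{y_p},y_p)\leq(1-s_p)\left(\ell(\mathbf 0,y_p)-\ell(R_p\bu_{y_p},y_p)\right).$$
The last factor is positive by Lemma \ref{lem:stability}. Hence $\Loss(f^\circ)-\Loss^*\leq\delta\kappa\gamma=\varepsilon^2\gamma/2$, and \eqref{eq:comparison} gives the claim. \qed
\end{enumerate}

\paragraph{Proof of Proposition \ref{prop:penalty}.}

Here $R_p=R$ and $\gamma_p=\gamma$ do not depend on $p$. The ratio $\gamma/\alpha$ is continuous in $\alpha$ and tends to infinity as $R\to0$. It tends to zero as $R\to\infty$ for the cross-entropy, and as $R\to1$ for the mean-squared error. It therefore takes the value $2\lambda$. For this $\alpha$ and every matrix $J$, \eqref{eq:tangent} gives
$$\ell(J\x_p,y_p)+\lambda\Vert J\Vert_F^2-\ell(J_p^*\x_p,y_p)-\lambda\alpha\geq\lambda\left(\alpha-2\langle J,J_p^*\rangle+\Vert J\Vert_F^2\right)=\frac\gamma{2\alpha}\Vert J-J_p^*\Vert_F^2.$$
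So \eqref{eq:comparison} holds for the penalised objective, with $\Loss^*+\lambda\alpha$ in place of $\Loss^*$. The networks $f^\circ$ have penalty at most $\lambda\alpha$, so the rest of the proof is unchanged. \qed

\paragraph{Proof of Proposition \ref{prop:exact}.}

Fix a set $I$ of more than $P/(d-1)$ indices. For each $p\in I$, fix one row $\g_p(\theta)$ of one polynomial map on the list. On the open subset of $\R^P$ where these rows are all non-zero, the lines they span define a smooth map to $(\mathbb{RP}^{d-1})^I$. The target has dimension greater than $P$, so the image is null. If a network is $0$-aligned at every $\x_p$ with $p\in I$, then the tuple of lines spanned by these points lies in one such image. There are finitely many choices, and the result follows. \qed

\paragraph{Proof of Theorem \ref{thm:lower}.}

Put $B=\log(1/\varepsilon)$, $\beta=\varepsilon^{1/4}$ and $T=\lceil1/\beta\rceil$. Taking $c_0$ small ensures that $B\geq128$. We may write $\hx_p=\xi_p/\Vert\xi_p\Vert$ with independent standard Gaussian vectors $\xi_p$. Split the first $2\lfloor d/2\rfloor$ coordinates into pairs, and write $\xi_{p,i}\in\R^2$ for the $i^\text{th}$ pair of $\xi_p$. We use the same notation for other vectors.

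The \emph{activation pattern} at an input records which preactivations are positive. The boundary of an open set is nowhere dense, so the inputs near which the pattern is constant are dense. Call these inputs \emph{regular}. At a regular input, the Jacobian is a polynomial in the weights that is determined by the pattern. If a network is affine near $\x_p$, its Jacobian there equals its Jacobian at some regular input.

Divide the set $\R/\pi\mathbb Z$ of lines through the origin of $\R^2$ into $T$ equal half-open arcs. Let $\mathcal F_1$ be the scalar-output version of $\mathcal F$. Take a network in $\mathcal F_1$ and any regular inputs $\z_1,\dots,\z_m$, with gradients $\g_1,\dots,\g_m$. Their \emph{code} is the array whose $(p,i)$ entry is the arc containing the line of $\g_{p,i}$, or the first arc if $\g_{p,i}=\mathbf 0$. The set of all codes does not depend on the data.

\begin{enumerate}
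\item \emph{There are at most $e^{mdB/256}$ codes.} An entry of a code is determined by the signs of $T$ linear forms in $\g_{p,i}$, and so by which of these forms and their negatives are positive. Once the graph and the $m$ activation patterns are fixed, the code is thus determined by the positivity pattern of at most $Tmd$ polynomials in the weights. Repeating polynomials, we take their number to be exactly $Tmd$.

In case (a), we may assume that $S\geq1$. After deleting unused neurons there are at most $S$ of them. Listing the two ends of each weight shows that there are at most $(S+d+1)^{2S}$ graphs. Each has at most $2^{Sm}$ tuples of patterns. The gradients have degree at most $S$ in $S$ variables, so Lemma \ref{lem:signs} with $n=0$ gives at most $(8eTmd)^S$ codes for each choice. As $S\leq md$ and $\log d\leq m$, the logarithm of the total is
$$O(S(m+B))=O(c_0mdB).$$

In case (b), a network in $\mathcal F_1$ has at most $P=2W^2L$ parameters, and $P\leq2c_0md\leq md$. Regard both $\theta\in\R^P$ and $\z=(\z_1,\dots,\z_m)\in\R^{md}$ as variables. Given the patterns of the earlier layers, the $mW$ preactivations of a layer are polynomials of degree at most $L$ in $\theta$ and at most one in $\z$. By Lemma \ref{lem:signs}, each layer multiplies the number of tuples of patterns by at most
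$$L^P\left(\frac{8em(W+d)}{P+md}\right)^{P+md}\leq L^P\left(\frac{12eW}d\right)^{2md}.$$
The gradients have degree at most $L+1$ in $\theta$, so each tuple gives at most $(8e(L+1)Tmd/P)^P$ codes. Using $P\log(md/P)\leq md$, the logarithm of the total is at most
$$2W^2L^2\log L+2mdL\log\frac{12eW}d+P\log\left(8e(L+1)T\right)+md.$$
The first two terms are $O(c_0mdB)$ by hypothesis. So are the last two, since $P\leq2c_0md$, $\log T=O(B)$ and $1\leq L\leq c_0B/\log2$. In both cases the claim follows for small $c_0$.

\item \emph{With high probability, no code predicts the data.} Call $(p,i)$ a \emph{hit} for a code if $\Vert\xi_{p,i}\Vert\leq\beta$, or if the line of $\xi_{p,i}$ lies within angle $2\beta$ of the arc in position $(p,i)$. For a fixed code these events are independent. Each has probability at most $\beta^2/2+1/T+4\beta/\pi\leq3\beta$. There are at most $md/2$ positions, so the probability of at least $md/16$ hits is at most
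$$2^{md/2}(3\beta)^{md/16}\leq e^{-mdB/128}.$$
By Step 1, the probability that some code has this many hits is at most $e^{-mdB/256}\leq e^{-md/2}$. Moreover, the Chernoff bound shows that $\sum_p\Vert\xi_p\Vert^2>4md$ has probability at most $(4e^{-3})^{md/2}\leq e^{-md/2}$. From now on, assume that neither event occurs.

\item \emph{Reduction to a scalar output.} Suppose that $f\in\mathcal F$ is $\varepsilon$-aligned at $m/2$ or more points. Let $J$ be its Jacobian at one such $\x_p$. Draw a standard Gaussian $\bv\in\R^C$ and put $\g_p=J^\top\bv$. The component $\langle\g_p,\hx_p\rangle$ is a centred Gaussian of variance at least $\frac34\Vert J\Vert_F^2$. Its absolute value therefore exceeds $\frac14\Vert J\Vert_F$ with probability at least $\frac34$. By Markov's inequality for its square, the orthogonal component has norm at most $2\varepsilon\Vert J\Vert_F$ with probability at least $\frac34$. Thus $\bv^\top f$ is $8\varepsilon$-aligned at $\x_p$ with probability at least $\frac12$. We may fix $\bv$ so that $\bv^\top f\in\mathcal F_1$ is $8\varepsilon$-aligned on a set $I$ of at least $m/4$ indices.

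\item \emph{An aligned network would give a predictive code.} Choose regular inputs at which $\bv^\top f$ has gradient $\g_p$ for $p\in I$, choose the other regular inputs arbitrarily, and consider the resulting code. For $p\in I$, let $\xi_p'$ be the projection of $\xi_p$ onto the line of $\g_p$. Then
$$\sum_{p\in I}\Vert\xi_p'-\xi_p\Vert^2\leq64\varepsilon^2\cdot4md.$$
Since $\beta^4=\varepsilon$, at most $256\varepsilon md$ positions with $p\in I$ have $\Vert\xi_{p,i}'-\xi_{p,i}\Vert>\beta^2$. Every other position with $p\in I$ is a hit. Indeed, if $\Vert\xi_{p,i}\Vert>\beta$, then $\xi_{p,i}'$ is a non-zero multiple of $\g_{p,i}$, and its angle with $\xi_{p,i}$ is at most $\arcsin\beta\leq2\beta$. As $\lfloor d/2\rfloor\geq d/3$, there are at least $md/12-256\varepsilon md\geq md/16$ hits. This contradicts Step 2.
\end{enumerate}
Finally, Lemma \ref{lem:stability} shows that a feasible $f$ has $\Vert J_{\x_p}(f)-J_p^*\Vert_F^2>\alpha\varepsilon^2$ wherever it is not $\varepsilon$-aligned. This gives the bound on $\mathcal E(f)$. \qed

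\paragraph{Proof of Corollary \ref{cor:test}.}

We first extend the Jacobian to all inputs. Given $\x$, let $\x(s)=\x+(s,s^2,\dots,s^d)$. We claim that, for all small $s>0$, the activation pattern is constant near $\x(s)$ and independent of $s$. If this holds for the earlier layers, a preactivation in the next layer equals $\langle\w,\cdot\rangle$ near $\x(s)$. Here $\w$ is a polynomial of degree at most $L$ in the weights, determined by the earlier pattern. Either $\w=\mathbf 0$, or $\langle\w,\x(s)\rangle$ has the sign of the first non-zero number among $\langle\w,\x\rangle,w_1,\dots,w_d$. This proves the claim. Let $\bar J_\x(f)$ be the Jacobian at $\x(s)$ for small $s$. It equals $J_\x(f)$ whenever $f$ is affine near $\x$.

Consider the sets
$$E_f=\left\{(\x,y):\Vert\bar J_\x(f)-\sqrt\alpha\,\bu_y\hx^\top\Vert_F^2>\alpha t^2\right\},\qquad f\in\mathcal F,$$
and fix $2m$ points. There are at most $P=2W^2L$ weights. Given the earlier layers, the pattern of a layer on these points is determined by the positivity pattern of $4mW(d+1)$ polynomials. Given all layers, membership in $E_f$ is determined by $2m$ more. All have degree at most $2L+2$. Apply Lemma \ref{lem:signs} with $n=0$ at each of these $L+1$ stages, repeating polynomials if there are fewer than $P$. It follows that the largest number $\Pi$ of subsets that the $E_f$ cut from $2m$ points satisfies $\log\Pi=O(W^2L^2\log(mWL))$.

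By the Vapnik-Chervonenkis inequality \citep{vc}, the probability that some $\mu(E_f)$ differs from its empirical frequency by more than $a$ is at most $4\Pi e^{-ma^2/8}$. For feasible $f$ that frequency is at most $\mathcal E(f)/t^2$. Theorem \ref{thm:upper}(b) now bounds $\mu(E_f)$ by the stated quantity.

For almost every $(\x,y)\notin E_f$, the network is linear near $\x$. It is $t$-aligned there by Lemma \ref{lem:stability}, and $f(\x)/(\sqrt\alpha\Vert\x\Vert)$ lies within distance $t$ of $\bu_y$. For both losses, entry $y$ of $\bu_y$ exceeds every other entry by at least $1>\sqrt2\,t$. Hence $f$ predicts $y$. \qed

\section{Supporting Results}\label{sec:supporting}

\begin{lemma}\label{lem:stability}
For every $p$ and every $J\in\R^{C\times d}$,
\begin{equation}\label{eq:tangent}
\ell(J\x_p,y_p)-\ell(J_p^*\x_p,y_p)\geq\gamma_p\left(1-\frac{\langle J,J_p^*\rangle}\alpha\right).
\end{equation}
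In particular, $\kappa\geq1$. If $\Vert J\Vert_F^2\leq\alpha$, the right-hand side is at least $\frac{\gamma_p}{2\alpha}\Vert J-J_p^*\Vert_F^2$. Furthermore, let $J^*=\sqrt\alpha\,\bu\hx^\top$ for unit vectors $\bu$ and $\hx$. If $\Vert J-J^*\Vert_F\leq t\sqrt\alpha$ with $t<1$, then $J\neq0$ and $\Vert J-J\hx\hx^\top\Vert_F\leq t\Vert J\Vert_F$.
\end{lemma}

\begin{proof}
By convexity and \eqref{eq:binding}, the left-hand side of \eqref{eq:tangent} is at least $-\frac{\gamma_p}{R_p}\langle\bu_{y_p},J\x_p-R_p\bu_{y_p}\rangle$, which is the right-hand side. Taking $J=0$ gives $\kappa\geq1$. If $\Vert J\Vert_F^2\leq\alpha$, then $\Vert J-J_p^*\Vert_F^2\leq2\alpha-2\langle J,J_p^*\rangle$.

For the last claim, $J\neq0$ since $t<1$. The ratio $\Vert J-J\hx\hx^\top\Vert_F/\Vert J\Vert_F$ is the sine of the angle between $J$ and the subspace $\{\mathbf c\hx^\top:\mathbf c\in\R^C\}$. This is at most the sine of the angle between the lines of $J$ and $J^*$, which equals $\operatorname{dist}(J^*,\R J)/\sqrt\alpha\leq t$.
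\end{proof}

We now turn to the constructions, all of which are bias-free. A function is \emph{available} at a layer if it is a linear combination of the neurons of that layer. An available function $v$ is \emph{carried} to the next layer, or stored in a graph, by the two neurons $\sigma(\pm v)$. In layered constructions, every layer contains the $2d$ neurons $\sigma(\pm x_i)$. Thus $\tilde\x=(\x,\Vert\x\Vert_1)$ is always available.

\begin{lemma}\label{lem:gate}
For continuous $z,v:\R^d\to\R$ there are $\eta,M>0$ such that
$$\Gamma(z,v)=\sigma\left(M(z-\eta\Vert\x\Vert_1)+v\right)-\sigma\left(M(z-\eta\Vert\x\Vert_1)\right)$$
equals $\mathbf 1_{\{z(\x_p)>0\}}v$ on a neighbourhood of each $\x_p$.
\end{lemma}

\begin{proof}
For small $\eta$, the function $z-\eta\Vert\x\Vert_1$ is positive at the training points where $z>0$, and negative at the others. Choose $M$ so that $M\,|z-\eta\Vert\x\Vert_1|>|v|$ at every training point. These strict inequalities persist on neighbourhoods, where the two neurons are then both active or both inactive.
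\end{proof}

Let $\sgn(t)$ be $1$ for $t>0$ and $-1$ otherwise. Then $2\Gamma(z,v)-v$ equals $\sgn(z(\x_p))\,v$ near $\x_p$.

\begin{lemma}\label{lem:store}
Let $\g_1,\dots,\g_m\in\R^d$. There is a network with $O(md)$ weights that equals $\langle\g_p,\x\rangle$ near each $\x_p$. For all integers $G,k\geq1$, there is also one with $1+2\lceil m/(Gk)\rceil$ hidden layers and width $2d+2+4\max\{G(d+1),k\}$.
\end{lemma}

\begin{proof}
The points $\x_p/\Vert\x_p\Vert_1$ are distinct, so for some $\bv$ the numbers $a_p=\langle\bv,\x_p\rangle/\Vert\x_p\Vert_1$ are distinct. Relabel them and choose $b_1<a_1<b_2<\dots<a_m<b_{m+1}$. The function $z_p=\langle\bv,\x\rangle-b_p\Vert\x\Vert_1$ is positive at $\x_q$ exactly when $q\geq p$. Hence
$$\psi_p=\Gamma(z_p,\langle\g_p,\x\rangle)-\Gamma(z_{p+1},\langle\g_p,\x\rangle)$$
equals $\langle\g_p,\x\rangle$ near $\x_p$ and vanishes near the other training points. It has the form $\sum_{i=1}^4s_i\sigma(\langle\w_{p,i},\tilde\x\rangle)$, where $(s_i)=(1,-1,-1,1)$ does not depend on $p$. The network $\sum_p\psi_p$ proves the first claim.

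For the second, split the indices into $\lceil m/k\rceil$ consecutive runs of length at most $k$. After an initial layer that makes $\tilde\x$ available, each block of two layers handles up to $G$ runs. If run $j$ of the block is $\{p',\dots,p''\}$, the first layer computes
$$X_j=\Gamma(z_{p'},\tilde\x)-\Gamma(z_{p''+1},\tilde\x)$$
coordinatewise, using $4(d+1)$ neurons. Near $\x_q$, this equals $\tilde\x$ if $q$ belongs to run $j$, and vanishes otherwise. Let $p(j,t)$ be the $t^\text{th}$ index of run $j$. The second layer uses $4k$ neurons to compute
$$\sum_{t=1}^k\sum_{i=1}^4s_i\,\sigma\Big(\sum_j\langle\w_{p(j,t),i},X_j\rangle\Big),$$
where terms with undefined $p(j,t)$ are omitted. If $q$ lies in a run of the block, then near $\x_q$ this is the sum of the $\psi_p$ over that run, namely $\langle\g_q,\x\rangle$. Otherwise it vanishes near $\x_q$. Two neurons carry the running sum over the blocks.
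\end{proof}

Call a scalar network a \emph{$\delta$-norm network} if near each $\x_p$ it equals $\langle\g_p,\x\rangle$, where $\Vert\g_p\Vert\leq1$ and $\langle\g_p,\hx_p\rangle\geq1-\delta$. The next lemma is the construction of \citep{btn}, with gates replacing absolute values so that no training point lies on a kink.

\begin{lemma}\label{lem:fold}
For $0<\delta\leq\frac12$ there is a $\delta$-norm network with $O(d\log(1/\delta))$ weights.
\end{lemma}

\begin{proof}
Store $\Vert\x\Vert_1$ in one neuron, using $O(d)$ weights. Write $v^\sharp=2\Gamma(v,v)-v$. This equals $\pm v$ near $\x_p$ and takes the value $|v(\x_p)|$ there. Given two functions $(a,b)$, replace them by $(a^\sharp,b^\sharp)$. Then, for $j=1,\dots,k$, rotate the pair clockwise by $\pi/2^{j+1}$ and apply $\sharp$ to its second entry. Storing each intermediate pair, this costs $O(k)$ weights.

Near each $\x_p$, every step is an orthogonal map. After step $j$, the value of the pair at $\x_p$ lies in the sector of angles $[0,\pi/2^{j+1}]$. The final first entry is therefore locally a combination of $a$ and $b$ with a unit coefficient vector. Its value at $\x_p$ is at least $\cos(\pi/2^{k+1})\geq1-2\cdot4^{-k}$ times the norm of $(a(\x_p),b(\x_p))$.

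Pad the input with zeros to a length $d'<2d$ that is a power of two, and let $k=\lceil\log_4(1/\delta)\rceil$. Combine the coordinates along a binary tree, using $k+i$ steps at each of the $d'/2^i$ nodes on level $i\geq1$. Locally, siblings depend on disjoint sets of coordinates. By induction, the root equals $\langle\g_p,\x\rangle$ near $\x_p$, with $\Vert\g_p\Vert\leq1$ and
$$\langle\g_p,\hx_p\rangle\geq\prod_{i\geq1}\left(1-2\cdot4^{-k-i}\right)\geq1-4^{-k}\geq1-\delta.$$
The number of weights is $O(d+\sum_id2^{-i}(k+i))=O(dk)$.
\end{proof}

For the depth bound we use the following weak form of the theorem on Euclidean sections of $\ell_1^n$.

\begin{theorem}[Figiel, Lindenstrauss and Milman \citep{flm}]\label{thm:flm}
For $D\geq1$ and $0<\nu\leq\frac12$, there are $n=O(D\nu^{-3})$ and $A\in\R^{n\times D}$ such that $(1-\nu)\Vert\z\Vert\leq\Vert A\z\Vert_1\leq\Vert\z\Vert$ for all $\z\in\R^D$.
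\end{theorem}

\begin{lemma}\label{lem:quantise}
Let $W/d$ exceed a sufficiently large absolute constant, and let $0<\delta\leq\frac12$. There is a $\delta$-norm network of width $W$ with $O(1+\log(1/\delta)/\log(W/d))$ hidden layers.
\end{lemma}

\begin{proof}
Put $\rho=(d/W)^{1/24}\leq\frac14$. Take $A$ from Theorem \ref{thm:flm} with $D=d+1$ and $\nu=\rho^4/8$. Then $n=O(\sqrt{dW})$, so $4n+4d+4\leq W$. Let $\mathbf b_j$ consist of the first $d$ entries of row $j$ of $A$.
\begin{enumerate}
\item \emph{A quantiser.} For $\z\neq\mathbf 0$, let $Q(\z)=A^\top\sgn(A\z)$. For every $\z'$ we have $\langle Q(\z),\z'\rangle\leq\Vert A\z'\Vert_1\leq\Vert\z'\Vert$, so $\Vert Q(\z)\Vert\leq1$. Also $\langle Q(\z),\z\rangle=\Vert A\z\Vert_1\geq(1-\nu)\Vert\z\Vert$. Hence $Q(\z)$ lies within $\sqrt{2\nu}=\rho^2/2$ of $\z/\Vert\z\Vert$. For $\w\in\R^d$ with $\Vert\w\Vert\leq1$, let $q(\w)$ be $\rho^{-1}$ times the first $d$ entries of $Q(\rho\w,1)$. Then
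\begin{equation}\label{eq:quantiser}
\Vert q(\w)-\w\Vert\leq\frac\rho2+1-\frac1{\sqrt{1+\rho^2}}\leq\rho.
\end{equation}

\item \emph{One digit per layer.} Say that a function $r$ has \emph{accuracy} $\eta$ if $\Vert\x_p\Vert\leq r(\x_p)\leq(1+\eta)\Vert\x_p\Vert$ for all $p$. Suppose that such an $r$ is available. Put $\w_p=\x_p/r(\x_p)$ and
$$\g_p^0=\mathbf 0,\qquad\g_p^{k+1}=\g_p^k+\rho^kq\left(\rho^{-k}(\w_p-\g_p^k)\right).$$
Induction with \eqref{eq:quantiser} gives $\Vert\w_p-\g_p^k\Vert\leq\rho^k$.

We claim that $k$ further layers make available functions $\mathbf a^k$ and $h^k$ which equal $r(\x)\g_p^k$ and $\langle\g_p^k,\x\rangle$ near each $\x_p$. Start from $\mathbf a^0=\mathbf 0$ and $h^0=0$. Given the claim for $k$, the functions
$$(z_1,\dots,z_n)^\top=A\left(\rho^{1-k}(\x-\mathbf a^k),\ r\right)$$
are available. Since $r(\x_p)>0$, the definition of $q$ gives $\g_p^{k+1}-\g_p^k=\rho^{k-1}\sum_j\sgn(z_j(\x_p))\mathbf b_j$. We may therefore take
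\begin{align*}
\mathbf a^{k+1}&=\mathbf a^k+\rho^{k-1}\sum_{j=1}^n\left(2\Gamma(z_j,r)-r\right)\mathbf b_j,\\
h^{k+1}&=h^k+\rho^{k-1}\sum_{j=1}^n\left(2\Gamma(z_j,\langle\mathbf b_j,\x\rangle)-\langle\mathbf b_j,\x\rangle\right).
\end{align*}
This is one layer, with $4n$ neurons for the gates and $4d+4$ to carry $\x$, $\mathbf a^k$, $r$ and $h^k$.

\item \emph{Squaring the accuracy.} Suppose that $r$ has accuracy $\eta=\rho^k$ with $k\geq1$. Run Step 2 for $2k+1$ layers, and put $\beta=\rho^{2k+1}\leq\eta^2/4$. Then $h^{2k+1}(\x_p)=\Vert\x_p\Vert^2/r(\x_p)+e_p$ with $|e_p|\leq\beta\Vert\x_p\Vert$. The available function $r'=\frac12\left((1+\beta)r+h^{2k+1}\right)$ satisfies
$$r'(\x_p)-\Vert\x_p\Vert=\frac{(r(\x_p)-\Vert\x_p\Vert)^2}{2r(\x_p)}+\frac{\beta r(\x_p)+e_p}2.$$
Both terms are non-negative, and their sum is at most $(\eta^2/2+2\beta)\Vert\x_p\Vert\leq\eta^2\Vert\x_p\Vert$. So $r'$ has accuracy $\rho^{2k}$.

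\item \emph{Assembly.} The function $\Vert A(\x,0)\Vert_1/(1-\nu)$ is available at the first layer and has accuracy $\rho$. Let $k^*\geq1$ be the least power of two with $4\rho^{k^*}\leq\delta$. Apply Step 3 for each power of two $k<k^*$ to reach accuracy $\rho^{k^*}$. Then run Step 2 for $k^*$ layers. We obtain
$$\Vert\g_p^{k^*}-\hx_p\Vert\leq\Vert\g_p^{k^*}-\w_p\Vert+\Vert\w_p-\hx_p\Vert\leq2\rho^{k^*}\leq\delta/2.$$
Hence $h^{k^*}/(1+\delta/2)$ is a $\delta$-norm network. It has at most $1+3(k^*-1)+k^*\leq4k^*$ hidden layers, and $k^*=O(1+\log(1/\delta)/\log(W/d))$. \qedhere
\end{enumerate}
\end{proof}

Finally, we give the counting results. The \emph{positivity pattern} of a list of polynomials at a point records which of them are positive there.

\begin{theorem}[Warren \citep{warren}]\label{thm:warren}
Take $M$ real polynomials of degree at most $D$ in $N$ variables, where $D\geq1$ and $M\geq N\geq1$. The set on which none of them vanishes has at most $(4eDM/N)^N$ connected components.
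\end{theorem}

We need a version in which the degree is charged only to some of the variables. Refinements that distinguish between degrees are known in other settings \citep{barone}, and the one we need has a short proof.

\begin{lemma}\label{lem:signs}
Let $M\geq P\geq1$, $D\geq1$ and $n\geq0$. A list of $M$ polynomials in $(\theta,\z)\in\R^P\times\R^n$, each of total degree at most $D$ in $\theta$ and at most one in $\z$, has at most
$$D^P\left(\frac{8e(M+n)}{P+n}\right)^{P+n}$$
positivity patterns.
\end{lemma}

\begin{proof}
Choose one witness for each pattern. Subtract a small positive constant from each polynomial, so that none vanishes at a witness and the patterns of the witnesses are unchanged. Rescale $\z$ so that all witnesses have $\z\in(-1,1)^n$. Now substitute $z_i=\mathsf T(\zeta_i)$, where $\mathsf T$ is the Chebyshev polynomial of degree $D$, and append the $n$ polynomials $1-\mathsf T(\zeta_i)^2$. This gives $M+n$ polynomials of degree at most $2D$ in $(\theta,\zeta)$.

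The polynomial $\mathsf T$ takes each value in $(-1,1)$ exactly $D$ times, and any two of these preimages are separated by a zero of $1-\mathsf T^2$. Each witness therefore lifts to $D^n$ points in distinct components of the set where no polynomial vanishes. Lifts of different witnesses have different signs, so they also lie in distinct components. By Theorem \ref{thm:warren}, there are at most $(8eD(M+n)/(P+n))^{P+n}$ components. Dividing by $D^n$ gives the result.
\end{proof}

\end{document}
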